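# Optimal Perceptronic Mistake Bounds for Online Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasteris (2023) showed that an $m\times n$ sign matrix $\boldsymbol U$ can be learnt online with $\mathcal O((\tau(\boldsymbol U)+\tau(\boldsymbol U^\top))\ln(m+n))$ mistakes and cubic time per trial, where $\tau$ is the perceptronic complexity. He asked whether the logarithm can be removed and whether the time can be reduced. We do both with one parameter-free algorithm, which makes fewer than $37(\tau(\boldsymbol U)+\tau(\boldsymbol U^\top))$ mistakes and takes quadratic time per trial, or subquadratic time with fast matrix multiplication. We then determine the optimal bound including its leading constant. A second algorithm, which takes exponential time, makes at most
$$(1+o(1))\left(\sqrt{\tau(\boldsymbol U)}+\sqrt{\tau(\boldsymbol U^\top)}\right)^2$$
mistakes, where $o(1)$ vanishes as the average complexity per row and column grows. A matching lower bound shows that no deterministic algorithm has a smaller leading constant.

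**Keywords:** Online Learning, Matrix Completion, Mistake Bounds, Margin Complexity

## 1. Introduction and Related Work

In online binary matrix completion an adversary points to entries of a hidden sign matrix, one at a time, and the learner guesses each entry before seeing it. A learner who knew the best kernel on the columns could run one perceptron per row. The sum of the resulting Novikoff (1963) bounds is the perceptronic complexity $\tau(\boldsymbol U)$ of Pasteris (2023). This paper determines how many mistakes are needed when the kernel is unknown.

The algorithms of Hazan et al. (2012) and Herbster et al. (2016) use matrix exponentials, and their bounds contain a factor $\ln(m+n)$. Log-determinant regularisation avoids this factor (Christiano, 2014; Moridomi et al., 2018). In particular, Liu et al. (2020) obtain $\mathcal O((m+n)/\gamma^2)$ mistakes given a margin $\gamma$ that holds on every entry. These bounds can be inflated polynomially by a few difficult rows and columns. The algorithm PCMC of Pasteris (2023) charges each row and column only for its own margin, but it retains the logarithm and takes cubic time per trial. Removing the logarithm and reducing the time are the first two open problems of that paper.

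We prove three main results.

- An efficient algorithm solves both open problems (Theorem 1).
- An inefficient algorithm has leading term exactly $(\sqrt{\tau(\boldsymbol U)}+\sqrt{\tau(\boldsymbol U^\top)})^2$ (Theorem 2).
- This leading term is optimal for every ratio of $m$ to $n$ (Theorem 3).

To our knowledge, the optimal constant was unknown even for a uniform margin.

Several of our ingredients have earlier sources. The potential is a weighted form of the barrier of Batson et al. (2012), which Allen-Zhu et al. (2015) connected to online learning. Letting a potential account for variance yet to be spent is an idea used for offline matrix discrepancy by Wang et al. (2026), Ezeunala and Jiang (2026) and Kathuria (2026). Tuning by per-row mistake counts and averaging two factorisations both come from Pasteris (2023). Our lower bound combines Alon–Boppana test vectors (Nilli, 1991), used as semidefinite solutions as in Thompson et al. (2021), with the homology covers studied by Arzhantseva et al. (2012). Our main new tool is a rank-two update whose effect on the potential can be computed exactly, for any step size.

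Sections 2 and 3 fix notation and recall the complexity measure. Section 4 states the main results, Section 5 compares them with earlier bounds, and Section 6 applies them to two matrix models. The algorithms are in Section 7. Appendix A proves the theorems in the order in which they are stated.

## 2. Definitions

We write $[k]:=\{1,\dots,k\}$ and take $\operatorname{sign}(0):=1$. A matrix $\boldsymbol X$ has entries $x_{i,j}$, and its $i$-th row, regarded as a column vector, is $\boldsymbol x_i$. The standard basis vectors are $\boldsymbol e_k$, the Euclidean norm is $\|\cdot\|$, and square brackets around a list of vectors denote concatenation.

Let $N:=m+n$. We call the elements of $[N]$ *vertices*, identifying row $i$ with vertex $i$ and column $j$ with vertex $m+j$. Let $\mathcal G$ be the set of positive semidefinite $N\times N$ matrices with unit diagonal. Running times count exact arithmetic operations, comparisons and square roots.

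## 3. Perceptronic Complexity

For $\boldsymbol U\in\{-1,1\}^{m\times n}$, let $\mathcal N(\boldsymbol U)$ consist of the pairs $(\boldsymbol P,\boldsymbol Q)$ whose rows are unit vectors of a common dimension and satisfy $u_{i,j}\,\boldsymbol p_i\cdot\boldsymbol q_j>0$ for all $(i,j)\in[m]\times[n]$. Theorem 1 of Pasteris (2023) gives the following formula, which we may take as the definition:
$$\tau(\boldsymbol U)=\min_{(\boldsymbol P,\boldsymbol Q)\in\mathcal N(\boldsymbol U)}\sum_{i\in[m]}\max_{j\in[n]}\frac1{(\boldsymbol p_i\cdot\boldsymbol q_j)^2}.$$
The *margin* $\gamma(\boldsymbol U)$ is the maximum over $\mathcal N(\boldsymbol U)$ of $\min_{i,j}|\boldsymbol p_i\cdot\boldsymbol q_j|$. We abbreviate
$$\sigma(\boldsymbol U):=\tau(\boldsymbol U)+\tau(\boldsymbol U^\top)\quad;\quad\Gamma(\boldsymbol U):=\left(\sqrt{\tau(\boldsymbol U)}+\sqrt{\tau(\boldsymbol U^\top)}\right)^2.$$
We have $m\le\tau(\boldsymbol U)\le m/\gamma(\boldsymbol U)^2\le mn$, where the last inequality comes from $\boldsymbol p_i=\boldsymbol u_i/\sqrt n$ and $\boldsymbol q_j=\boldsymbol e_j$. Also $N\le\sigma(\boldsymbol U)\le\Gamma(\boldsymbol U)\le2\sigma(\boldsymbol U)$.

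Take optimal factorisations for $\tau(\boldsymbol U)$ and for $\tau(\boldsymbol U^\top)$, and let $\boldsymbol G^\circ,\boldsymbol G^\bullet\in\mathcal G$ be their Gram matrices, indexed by vertices. There are then positive numbers $\alpha_1,\dots,\alpha_N$ such that, for all $i,j$,
$$u_{i,j}\,g^\circ_{i,m+j}\ge\alpha_i\quad;\quad u_{i,j}\,g^\bullet_{i,m+j}\ge\alpha_{m+j},\tag{1}$$
and
$$\sum_{i\in[m]}\alpha_i^{-2}=\tau(\boldsymbol U)\quad;\quad\sum_{j\in[n]}\alpha_{m+j}^{-2}=\tau(\boldsymbol U^\top).\tag{2}$$

## 4. Online Matrix Completion

The learner knows $m$ and $n$ and nothing else about $\boldsymbol U$. On trial $t$ it is given $(i_t,j_t)\in[m]\times[n]$, predicts $\hat y_t\in\{-1,1\}$, and then observes $y_t:=u_{i_t,j_t}$. Let $M$ be the set of trials with $\hat y_t\ne y_t$, and let $\mathcal M:=|M|$.

Our first algorithm is RMC (Resolvent Matrix Completion).

**Theorem 1** *RMC is deterministic, takes $\mathcal O((m+n)^2)$ time per trial, and on every sequence of trials satisfies*
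$$\mathcal M<37\left(\tau(\boldsymbol U)+\tau(\boldsymbol U^\top)\right).$$

Theorem 6 reduces the time to $\mathcal O((m+n)^{1.407})$. Our second algorithm, VRMC (Voted RMC), takes time $\exp(\mathcal O(N\ln N))$ per trial and serves to identify the optimal bound.

**Theorem 2** *VRMC is deterministic and, for an absolute constant $C$, on every sequence of trials satisfies*
$$\mathcal M\le\left(\sqrt{\tau(\boldsymbol U)}+\sqrt{\tau(\boldsymbol U^\top)}\right)^2+C\sqrt{\sigma(\boldsymbol U)\,N\ln\left(1+\frac{\sigma(\boldsymbol U)}N\right)}.$$

With $\kappa:=\sigma(\boldsymbol U)/N$, the second term is at most $C\sqrt{\ln(1+\kappa)/\kappa}$ times the first. The next theorem shows that the first term cannot be reduced.

**Theorem 3** *For every integer $K\ge10^4$ there is an $n_0$ with the following property. For all $m,n\ge n_0$ there is a set $S\subseteq[m]\times[n]$ with*
$$|S|\ge(\sqrt K-21)^2(\sqrt m+\sqrt n)^2$$
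*such that every labelling of $S$ extends to a matrix $\boldsymbol U$ with $\gamma(\boldsymbol U)\ge1/\sqrt K$, and hence with $\tau(\boldsymbol U)\le Km$ and $\tau(\boldsymbol U^\top)\le Kn$.*

An adversary can present the entries of $S$ and contradict every prediction. So, for the class of matrices with $\tau(\boldsymbol U)\le Km$ and $\tau(\boldsymbol U^\top)\le Kn$, where $m,n\ge n_0$, the optimal deterministic mistake bound is
$$\left(1\pm\mathcal O\left(\sqrt{\tfrac{\ln K}K}\right)\right)\left(\sqrt{Km}+\sqrt{Kn}\right)^2.\tag{3}$$

## 5. Analysing the Improvement

Theorem 1 improves the bound of Pasteris (2023, Theorem 2) by a factor of order $\ln(m+n)$ on every matrix. The explicit bound proved there is $32(3-e)^{-2}\ln(m+n)\,\sigma(\boldsymbol U)$, whose coefficient exceeds $400\ln(m+n)$.

We next compare with the bounds that were already free of logarithms. The bound of Liu et al. (2020) has order $N/\gamma(\boldsymbol U)^2$. Pasteris (2023, Section 5) shows that the bound derived from Hazan et al. (2012), without the logarithm removed by Moridomi et al. (2018), has order
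$$h(\boldsymbol U):=\min\left(\sum_i\|\boldsymbol p_i\|^2\max_j\|\boldsymbol q_j\|^2+\sum_j\|\boldsymbol q_j\|^2\max_i\|\boldsymbol p_i\|^2\right).$$
Here the minimum is over vectors of any length with $u_{i,j}\,\boldsymbol p_i\cdot\boldsymbol q_j\ge1$ for all $i,j$. Rescaling the vectors shows that $\sigma(\boldsymbol U)\le h(\boldsymbol U)\le N/\gamma(\boldsymbol U)^2$, so our bound is never of larger order than either. A variant of Theorem 5 of Pasteris (2023) separates it from all three earlier bounds simultaneously.

**Theorem 4** *For every $n$ that is a power of four there is a $\boldsymbol U\in\{-1,1\}^{n\times n}$ with*
$$\sigma(\boldsymbol U)\le16n\quad;\quad h(\boldsymbol U)\ge2n^{5/4}\quad;\quad N/\gamma(\boldsymbol U)^2\ge2n^{3/2}.$$

On these matrices RMC makes $\mathcal O(n)$ mistakes, while the best of the three earlier bounds has order $n\ln n$.

Equation (3) also holds for the class of matrices with margin at least $\gamma=1/\sqrt K$. For this class the results of Herbster et al. (2016) and Liu et al. (2020) give the order $\Theta((m+n)/\gamma^2)$. We obtain the asymptotic value $(\sqrt m+\sqrt n)^2/\gamma^2$.

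## 6. Examples

We apply Theorem 1 to the two models whose complexities are bounded in Theorems 9 and 10 of Pasteris (2023).

### 6.1. The Latent Factor Model

Let the positive entries of $\boldsymbol U$ be the union of rectangles $A_l\times B_l$. Suppose each row lies in at most $a$ of the sets $A_l$ and each column lies in at most $b$ of the sets $B_l$. Then $\tau(\boldsymbol U)\in\mathcal O(m+b\sum_l|A_l|)$, and symmetrically for $\boldsymbol U^\top$. So RMC has
$$\mathcal M\in\mathcal O\left(m+n+b\sum_l|A_l|+a\sum_l|B_l|\right),$$
with no hidden logarithm.

### 6.2. The Similarity Model

Let $\boldsymbol U$ be symmetric. Fix any tree on its rows, and let $D$ be the sum of the Hamming distances between rows adjacent in the tree. Then $\tau(\boldsymbol U)\in\mathcal O(n+D\ln^2n)$, so RMC has $\mathcal M\in\mathcal O(n+D\ln^2n)$. The corresponding bound for PCMC is $\mathcal O(n\ln n+D\ln^3n)$.

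## 7. Algorithms

### 7.1. Two Operations

A *state* is a pair $(\boldsymbol R,\boldsymbol c)$, where $\boldsymbol R$ is a positive definite $N\times N$ matrix and $\boldsymbol c\in(0,\infty)^N$. For distinct vertices $v,w$, define the score
$$\psi(v,w):=\sum_{k\in[N]}c_k^2\,r_{k,v}\,r_{k,w}.$$
For $\eta>0$, let $s(v,w,\eta)$ be the positive root $s$ of
$$s^2-s/\eta=r_{v,v}\,r_{w,w}.\tag{4}$$
This root satisfies $s>1/\eta$ and $s>\sqrt{r_{v,v}r_{w,w}}>|r_{v,w}|$. Both algorithms change $\boldsymbol R$ by two operations.

- **CAP$(k)$:** if $r_{k,k}>1/c_k$ then set $\displaystyle\boldsymbol R\leftarrow\boldsymbol R-\frac{r_{k,k}-1/c_k}{r_{k,k}^2}\,\boldsymbol r_k\boldsymbol r_k^\top$.
- **LINK$(v,w,\eta,y)$**, where $y\in\{-1,1\}$: with $s:=s(v,w,\eta)$, set $\displaystyle\boldsymbol R\leftarrow\boldsymbol R+\frac y{s-yr_{v,w}}\left(\boldsymbol r_v\boldsymbol r_w^\top+\boldsymbol r_w\boldsymbol r_v^\top\right)$.

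We analyse them using, for $\boldsymbol G\in\mathcal G$, the non-negative potential
$$\Phi_{\boldsymbol G}:=\operatorname{Tr}(\boldsymbol G\boldsymbol R^{-1})+\sum_{k\in[N]}c_k^2\,r_{k,k}.$$

**Theorem 5** *Both operations keep $\boldsymbol R$ positive definite. Moreover the following hold for every $\boldsymbol G\in\mathcal G$, with all formulas evaluated just before the operation.*

*(a) CAP$(k)$ increases no diagonal entry of $\boldsymbol R$ and leaves the $k$-th at most $1/c_k$. When it acts, it adds $(c_k-1/r_{k,k})\boldsymbol e_k\boldsymbol e_k^\top$ to $\boldsymbol R^{-1}$. Increasing $c_k$ by $\Delta\ge0$ and then running CAP$(k)$ increases $\Phi_{\boldsymbol G}$ by at most $2\Delta$ in total.*

*(b) LINK$(v,w,\eta,y)$ adds to $\boldsymbol R^{-1}$ the matrix*
$$\frac\eta s\left(r_{w,w}\boldsymbol e_v\boldsymbol e_v^\top+r_{v,v}\boldsymbol e_w\boldsymbol e_w^\top\right)-\eta y\left(\boldsymbol e_v\boldsymbol e_w^\top+\boldsymbol e_w\boldsymbol e_v^\top\right),\tag{5}$$
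*and it increases $\Phi_{\boldsymbol G}$ by at most*
$$\eta^2(r_{v,v}+r_{w,w})-2\eta y\,g_{v,w}+\frac{2y\,\psi(v,w)}{s-yr_{v,w}}.\tag{6}$$

Expression (6) plays the role of the one-step inequality in Novikoff's proof. Its first term is the cost of the step, which CAP controls. Its second term is the progress supplied by the margin. Its third term is non-positive whenever the sign of the score is wrong.

### 7.2. The Efficient Algorithm

From here on we write $v_t:=i_t$ and $w_t:=m+j_t$.

**RMC**

1. Set $\boldsymbol R\leftarrow\boldsymbol I$, and $c_k\leftarrow1$ for all $k\in[N]$.
2. On each trial $t$, with $(v,w):=(v_t,w_t)$:
   - (a) Run CAP$(v)$ and CAP$(w)$.
   - (b) Predict $\hat y_t:=\operatorname{sign}(\psi(v,w))$ and receive $y_t$.
   - (c) If $\hat y_t\ne y_t$:
     - i. Run LINK$(v,w,\eta,y_t)$ with $\eta:=2(1/c_v+1/c_w)^{-1/2}$.
     - ii. For $k=v$ and then $k=w$, set $c_k\leftarrow c_k+1$ and run CAP$(k)$.

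The number $c_k-1$ counts the mistakes made at vertex $k$. These counts replace the levels of PCMC, and one matrix replaces its logarithmically many matrices. Each operation changes only a constant number of entries of $\boldsymbol R^{-1}$, which permits a faster implementation.

**Theorem 6** *After $\mathcal O(N^3)$ preprocessing, RMC can be implemented in $\mathcal O(N^{1.407})$ time per trial.*

### 7.3. The Algorithm with the Optimal Constant

RMC pays both for the first term of (6) and for increasing $\boldsymbol c$. If we knew the total squared step size that each vertex $k$ would receive, we could start $c_k^2$ at that total and decrease it as it is spent. Each decrease would cancel the first term of (6). VRMC takes a vote over all guesses of these totals and of the margins.

A *profile* is a triple $\pi=(\boldsymbol a,\boldsymbol b^\circ,\boldsymbol b^\bullet)$ of vectors in $[mn+4]^N$. Let $|\pi|$ be the sum of its $3N$ coordinates $\pi_1,\dots,\pi_{3N}$. Given a profile, define
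$$A:=\sum_{k\le m}a_k\quad;\quad B:=\sum_{k>m}a_k\quad;\quad\mu:=\sqrt{A/B}.$$
Let $d_k^\circ:=a_k$ for $k\le m$, let $d_k^\circ:=\mu a_k$ for $k>m$, and let $d_k^\bullet:=d_k^\circ/\mu$ for all $k$. On a trial $t$ with $(v,w):=(v_t,w_t)$, define
$$\theta_t^\circ:=\frac{\mu a_w}{a_v+\mu a_w}\quad;\quad\theta_t^\bullet:=1-\theta_t^\circ\quad;\quad\eta_t^\circ:=\theta_t^\circ\sqrt{a_v}\quad;\quad\eta_t^\bullet:=\theta_t^\bullet\sqrt{a_w}.$$
Substitution gives, for each flag $\dagger\in\{\circ,\bullet\}$,
$$(\eta_t^\dagger)^2\left(\frac1{d_v^\dagger}+\frac1{d_w^\dagger}\right)=\theta_t^\dagger\quad;\quad\sum_{k\in[N]}(d_k^\circ+d_k^\bullet)=(\sqrt A+\sqrt B)^2.\tag{7}$$

**Expert $\pi$** keeps one state for each flag $\dagger$. Initially $\boldsymbol R$ is diagonal with $r_{k,k}=1/d_k^\dagger$, and $c_k^2=d_k^\dagger b_k^\dagger$. On trial $t$ it treats each state as follows, with $\eta:=\eta_t^\dagger$.

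1. If $\min\{c_v^2,c_w^2\}<5\eta^2$, define $x_t^\dagger:=0$ and omit the remaining steps.
2. Decrease each of $c_v^2$ and $c_w^2$ by $\eta^2$. Run CAP$(v)$ and CAP$(w)$.
3. Define $z:=\psi(v,w)/s(v,w,\eta)$ and $x_t^\dagger:=\max\{-1,\min\{1,z\}\}$.
4. Once $y_t$ is known, run LINK$(v,w,\eta,y_t)$ if $y_tz\le1$.

Its forecast is $x_{\pi,t}:=(x_t^\circ+x_t^\bullet)/2\in[-1,1]$, which does not depend on $y_t$.

The vote uses the multiplicative update of Cesa-Bianchi et al. (2007).

**VRMC**

1. For every profile define $\ell_\pi:=N\ln(1+|\pi|/N)$ and $\lambda_\pi:=\frac12\sqrt{\ell_\pi/|\pi|}$. Set $\omega_\pi\leftarrow\prod_{l\in[3N]}\frac1{\pi_l(\pi_l+1)}$.
2. On each trial $t$, if $(i_t,j_t)$ has appeared before then predict its known label. Otherwise:
   - (a) Predict $\hat y_t:=\operatorname{sign}\left(\sum_\pi\omega_\pi\lambda_\pi x_{\pi,t}\right)$ and receive $y_t$.
   - (b) If $\hat y_t=y_t$, restore every expert to its condition at the start of the trial.
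   - (c) If $\hat y_t\ne y_t$, let every expert finish the trial, and set $\omega_\pi\leftarrow\omega_\pi(1+\lambda_\pi y_tx_{\pi,t})$ for all $\pi$.

## 8. Conclusion

The logarithm in the perceptronic mistake bound can be removed while also reducing the running time, and the optimal leading term is $(\sqrt{\tau(\boldsymbol U)}+\sqrt{\tau(\boldsymbol U^\top)})^2$. We leave three questions open.

- Can the optimal leading constant be attained in polynomial time?
- Does Theorem 3 hold with $n_0$ polynomial in $K$? Our construction needs far larger matrices.
- Can kernel side information be incorporated? This is the third question of Pasteris (2023), and we have not addressed it.

## Appendix A. Proofs

The proofs of Theorems 1, 2 and 6 use Theorem 5, which is proved independently in Section A.5.

### A.1. Proof of Theorem 1

A trial consists of a constant number of updates of rank at most two and one score computation, so it takes $\mathcal O(N^2)$ time.

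Let $\sigma:=\sigma(\boldsymbol U)$ and $\boldsymbol G:=(\boldsymbol G^\circ+\boldsymbol G^\bullet)/2\in\mathcal G$. Initially $\Phi_{\boldsymbol G}=2N$. By Theorem 5(a) with $\Delta=0$, step (a) never increases the potential, and after it we have $r_{v,v}\le1/c_v$ and $r_{w,w}\le1/c_w$.

Consider $t\in M$ with $(v,w):=(v_t,w_t)$. Using the values of $\boldsymbol c$ at the start of the trial, define
$$\chi_t:=\min\{\alpha_v\sqrt{c_v},\ \alpha_w\sqrt{c_w}\}.$$
We bound the three terms of (6). The first is at most $\eta^2(1/c_v+1/c_w)=4$. The third is non-positive, because $y_t\psi(v,w)\le0$ and $s>|r_{v,w}|$. For the second, Equation (1) gives
$$2\eta y_tg_{v,w}\ge\eta(\alpha_v+\alpha_w)\ge\eta\chi_t\left(c_v^{-1/2}+c_w^{-1/2}\right)\ge2\chi_t.$$
Step (c)ii increases the potential by at most $4$, by Theorem 5(a). The whole trial therefore increases it by at most $8-2\chi_t$. Since the potential is non-negative,
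$$\sum_{t\in M}\chi_t\le N+4\mathcal M\le\sigma+4\mathcal M.\tag{8}$$

On successive mistakes involving a vertex $k$, the value of $c_k$ at the start of the trial is $1,2,3,\dots$. For any $x>0$, at most $x^2/\alpha_k^2$ of these mistakes have $\alpha_k\sqrt{c_k}\le x$. By (2), at most $x^2\sigma$ mistakes have $\chi_t\le x$. The $l$-th smallest of the numbers $\chi_t$ is therefore at least $\sqrt{l/\sigma}$, so
$$\sum_{t\in M}\chi_t\ge\sum_{l=1}^{\mathcal M}\sqrt{l/\sigma}\ge\frac{2\mathcal M^{3/2}}{3\sqrt\sigma}.$$
Put $\zeta:=\mathcal M/\sigma$. Combining with (8) gives $\zeta^{3/2}\le6\zeta+3/2$. If $\zeta\ge37$, this implies $\sqrt{37}\le6+3/74$, which is false. ∎

### A.2. Proof of Theorem 2

Fix a run of VRMC. No entry is predicted wrongly twice, so $\mathcal M\le mn$. The weights and the experts' states undergo lasting changes only on trials in $M$.

**Lemma 7** *Every profile with $|\pi|\ge\mathcal M$ satisfies*
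$$\sum_{t\in M}y_tx_{\pi,t}\le\tfrac{25}2\sqrt{|\pi|\ell_\pi}.$$

**Proof** Since $\ell_\pi\le|\pi|$ we have $\lambda_\pi\le1/2$ for every profile, so all weights stay positive. The initial weights sum to at most $1$, because $\sum_{l\ge1}1/(l(l+1))=1$. On a mistake their sum changes by $y_t\sum_\pi\omega_\pi\lambda_\pi x_{\pi,t}\le0$. Hence every final weight is at most $1$.

By concavity of the logarithm, the initial weight of $\pi$ satisfies
$$\ln(1/\omega_\pi)\le2\sum_{l\in[3N]}\ln(1+\pi_l)\le6\ell_\pi.$$
Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\sum_{t\in M}y_tx_{\pi,t}\le\lambda_\pi\mathcal M+6\ell_\pi/\lambda_\pi.$$
Now substitute the value of $\lambda_\pi$ and use $\mathcal M\le|\pi|$. ∎

Lemma 7 holds for all these profiles at once, so we may choose one after seeing the run. Let $a_k:=\lceil\alpha_k^{-2}\rceil$. This determines all $d_k^\dagger$, $\theta_t^\dagger$ and $\eta_t^\dagger$. Then let
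$$b_k^\dagger:=4+\left\lceil\sum_{t\in M:\ k\in\{v_t,w_t\}}\frac{(\eta_t^\dagger)^2}{d_k^\dagger}\right\rceil.$$
By (7) each summand is at most $1$, so $b_k^\dagger\le mn+4$. By (2) and the bounds $\tau(\boldsymbol U),\tau(\boldsymbol U^\top)\le mn$, we have $a_k\le mn$. So this is a valid profile, and we call it $\pi$ for the rest of the proof. Equation (7) and $\theta_t^\circ+\theta_t^\bullet=1$ give
$$\mathcal M\le\sum_{k\in[N]}(b_k^\circ+b_k^\bullet)\le\mathcal M+10N.\tag{9}$$

Consider the state of expert $\pi$ with flag $\dagger$. The initial value of $c_k^2$ exceeds the total of its prescribed decreases over $M$ by at least $4d_k^\dagger$. At the start of a trial $t\in M$, each $k\in\{v_t,w_t\}$ therefore has
$$c_k^2\ge4d_k^\dagger+(\eta_t^\dagger)^2\ge5(\eta_t^\dagger)^2.$$
So the expert never stops at step 1 on a trial in $M$. Define
$$\delta_t^\dagger:=\eta_t^\dagger/\sqrt{c_{v_t}c_{w_t}},$$
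using the values of $\boldsymbol c$ after step 2. Both values are at least $2\eta_t^\dagger$, so $\delta_t^\dagger\le1/2$.

**Lemma 8** *On a trial $t\in M$, the potential $\Phi_{\boldsymbol G^\dagger}$ of the state with flag $\dagger$ increases by at most*
$$-2\theta_t^\dagger+2y_tx_t^\dagger+4\delta_t^\dagger.$$

**Proof** We omit $t$ and $\dagger$. Decreasing $c_v^2$ and $c_w^2$ lowers the potential by $\eta^2(r_{v,v}+r_{w,w})$. The two CAP operations increase neither the potential nor these diagonal entries. So step 2 lowers the potential by at least the first term of (6), evaluated after step 2.

If $yz>1$ then LINK is not run and the potential does not increase. In this case $yx=1\ge\theta$, so the claimed bound is non-negative and holds.

Now suppose $yz\le1$, which implies $yz\le yx$. Equation (1) and the choice of $\boldsymbol a$ give $\eta y\,g_{v,w}\ge\theta$. Put $\epsilon:=yr_{v,w}/s$. After the CAP operations,
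$$|\epsilon|\le\eta\sqrt{r_{v,v}r_{w,w}}\le\delta\le1/2.$$
The third term of (6) is therefore
$$\frac{2yz}{1-\epsilon}\le\frac{2yx}{1-\epsilon}\le2yx+4\delta.$$
Adding the effects of steps 2 and 4 proves the lemma. ∎

**Lemma 9** *We have $\sum_{t\in M}(\delta_t^\circ+\delta_t^\bullet)\le2\sqrt{|\pi|\ell_\pi}$.*

**Proof** Since $x/2\le\ln(1+x)$ on $[0,1]$,
$$\delta^2\le\frac{\eta^2}{2c_v^2}+\frac{\eta^2}{2c_w^2}\le\ln\frac{c_v^2+\eta^2}{c_v^2}+\ln\frac{c_w^2+\eta^2}{c_w^2}.$$
Each numerator on the right is the value before the decrease in step 2, so the logarithms telescope over $t\in M$. The number $c_k^2$ starts at $d_k^\dagger b_k^\dagger$ and ends at no less than $d_k^\dagger$. Hence
$$\sum_\dagger\sum_{t\in M}(\delta_t^\dagger)^2\le\sum_\dagger\sum_{k\in[N]}\ln b_k^\dagger\le2\ell_\pi,$$
where the last step uses concavity. The left side has $2\mathcal M\le2|\pi|$ terms by (9), so Cauchy–Schwarz gives the result. ∎

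The initial potential of the state with flag $\dagger$ is $\sum_k(d_k^\dagger+b_k^\dagger)$. By (7) and (9), the two initial potentials sum to at most $(\sqrt A+\sqrt B)^2+\mathcal M+10N$. The final potentials are non-negative, so summing Lemma 8 over both flags and all $t\in M$ gives
$$0\le(\sqrt A+\sqrt B)^2+10N-\mathcal M+4\sum_{t\in M}y_tx_{\pi,t}+4\sum_{t\in M}(\delta_t^\circ+\delta_t^\bullet).$$
By Lemmas 7 and 9,
$$\mathcal M\le(\sqrt A+\sqrt B)^2+10N+58\sqrt{|\pi|\ell_\pi}.\tag{10}$$

It remains to simplify (10). Write $\sigma:=\sigma(\boldsymbol U)$ and $\Gamma:=\Gamma(\boldsymbol U)$. By (2), $A\le\tau(\boldsymbol U)+m$ and $B\le\tau(\boldsymbol U^\top)+n$. Since $N\le\sigma$ and $\Gamma\le2\sigma$,
$$(\sqrt A+\sqrt B)^2\le(\sqrt\Gamma+\sqrt{2N})^2\le\Gamma+6\sqrt{\sigma N}.$$
Also $|\pi|\le\mathcal M+12\sigma$ by (9). With the increasing function $F(x):=\sqrt{xN\ln(1+x/N)}$, Equation (10) gives
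$$\mathcal M\le\Gamma+16\sqrt{\sigma N}+58F(\mathcal M+12\sigma).\tag{11}$$

The expression $N\ln(1+x/N)$ increases with $N$, and $N\le\sigma$. So (11) shows that $\zeta:=\mathcal M/\sigma$ satisfies
$$\zeta\le18+58\sqrt{(\zeta+12)\ln(\zeta+13)}.$$
Hence $\zeta+12\le C'$ for an absolute constant $C'$. Finally, $F(C'\sigma)\le C'F(\sigma)$ and $\sqrt{\sigma N}\le F(\sigma)/\sqrt{\ln2}$. Substituting into (11) gives $\mathcal M\le\Gamma+CF(\sigma)$ for an absolute constant $C$. ∎

### A.3. Proof of Theorem 3

The set $S$ will be the edge set of a bipartite graph with two properties. Large girth lets us realise any labelling of its edges with the desired margin. An embedding in a hypercube lets us obtain that margin on all other entries as well, at negligible cost.

**Lemma 10** *For all integers $d,d'\ge2$ and $g\ge1$ there is a finite bipartite graph of girth greater than $g$, with left degrees $d$ and right degrees $d'$, whose vertices are binary strings of a common length. A left vertex and a right vertex are at Hamming distance $1$ if they are adjacent, and at least $3$ otherwise.*

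**Proof** Let $H$ be any finite simple bipartite graph with these degrees. Let $E$ be its edge set and fix a left vertex $k_0$. For $X\subseteq E$, let $\partial X$ be the set of vertices incident to an odd number of edges of $X$.

Define a graph $H'$ as follows. Its vertices are the sets $X\subseteq E$ for which the symmetric difference $\partial X\,\triangle\,\{k_0\}$ is a singleton, which we denote by $\{\phi(X)\}$. The empty set is one such vertex. We view these sets as binary strings, and join two of them when their Hamming distance is $1$.

For a vertex $X$ of $H'$ and $e\in E$, the set $X\,\triangle\,\{e\}$ is a vertex of $H'$ exactly when $e$ is incident to $\phi(X)$. In that case $\phi$ maps it to the other end of $e$. So $\phi$ maps the neighbours of $X$ bijectively onto those of $\phi(X)$. Placing $X$ on the same side as $\phi(X)$ makes $H'$ bipartite with degrees $d$ and $d'$.

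Every edge of $H$ has one right end, so $|X|$ has the parity of the number of right vertices in $\partial X$. Thus $|X|$ is odd exactly when $X$ is a right vertex. Hamming distances between the two sides are therefore odd, which gives the distance property.

A cycle of $H'$ maps to a closed non-backtracking walk of the same length in $H$, which uses each edge an even number of times. Such a walk cannot lie in a forest, so it traverses every edge of some cycle at least twice. The girth of $H'$ is therefore at least twice that of $H$. Start from a complete bipartite graph and apply the construction $g$ times. ∎

**Lemma 11** *Suppose $\beta:=d^{-1/2}+d'^{-1/2}\le1/20$, and let $L:=\lceil1/\beta\rceil$. Let $H$ be given by Lemma 10 with $g=4L$. Let $S\subseteq[m]\times[n]$ be the edge set of vertex-disjoint copies of $H$, with rows on the left. Then every labelling of $S$ extends to a matrix $\boldsymbol U$ with $\gamma(\boldsymbol U)\ge\beta(1-10\beta)$.*

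**Proof** Regard $S$ as a graph on $[N]$, and let $y_{v,w}$ be the label of the edge $(v,w)$. Let $\nu_l(v)$ be the number of vertices at graph distance $l$ from $v$. If $k$ is at distance less than $L$ from $v$, let $\xi(v,k)$ be the product of the labels along the unique shortest path between them, with $\xi(v,v):=1$. Define the unit vector
$$\boldsymbol f_v:=\frac1{\sqrt L}\sum_{l=0}^{L-1}\frac1{\sqrt{\nu_l(v)}}\sum_{k:\ \operatorname{dist}(v,k)=l}\xi(v,k)\,\boldsymbol e_k.$$
For an isolated vertex take $\boldsymbol f_v:=\boldsymbol e_v$ instead. Below, $v$ is a row vertex and $w$ is a column vertex.

*Adjacent pairs.* Let $v$ and $w$ be adjacent. A vertex $k$ in both supports has distances $(l+1,l)$ or $(l,l+1)$ from $(v,w)$, for some $0\le l\le L-2$. In both cases $\xi(v,k)\xi(w,k)=y_{v,w}$.

By the girth condition, the number of vertices with distances $(l+1,l)$ equals $\nu_{l+1}(v)/d$, and it is also at least $(1-1/d')\nu_l(w)$. These vertices therefore contribute at least
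$$\frac1L\sqrt{\frac{1-1/d'}d}\ge\frac{1-\beta}{L\sqrt d}$$
to $y_{v,w}\,\boldsymbol f_v\cdot\boldsymbol f_w$. Symmetrically, those with distances $(l,l+1)$ contribute at least $(1-\beta)/(L\sqrt{d'})$. Summing over $l$ gives
$$y_{v,w}\,\boldsymbol f_v\cdot\boldsymbol f_w\ge(1-1/L)(1-\beta)\beta\ge(1-\beta)^2\beta.\tag{12}$$

*Arbitrary pairs.* We claim that every row vertex $v$ and column vertex $w$ satisfy
$$|\boldsymbol f_v\cdot\boldsymbol f_w|\le\beta.\tag{13}$$
We may assume that the supports meet, so that a shortest path $\Pi$ between $v$ and $w$ has at most $2L-2$ edges. Take $k$ in both supports. The union of $\Pi$ with the shortest paths from $v$ and from $w$ to $k$ has fewer than $4L$ edges, so it is a tree. Hence either the path from $v$ to $k$ starts along $\Pi$, or the path from $w$ to $k$ does.

The coordinates of the first kind carry squared norm at most $1/d$ in $\boldsymbol f_v$. The remaining common coordinates carry squared norm at most $1/d'$ in $\boldsymbol f_w$. Applying Cauchy–Schwarz to each group proves (13).

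*Completing the matrix.* Fix two unit vectors with inner product $1/2$, one for each bit value. For a vertex $k$ in a copy of $H$, let $\boldsymbol o_k$ be the tensor product of the vectors of its bits. Use mutually orthogonal spaces for different copies, and give each isolated vertex a unit vector orthogonal to all the others.

Within a copy, vertices at Hamming distance $l$ have inner product $2^{-l}$. By Lemma 10, $\boldsymbol o_v\cdot\boldsymbol o_w$ equals $1/2$ on $S$ and is at most $1/8$ off $S$. For $v=i$ and $w=m+j$ define the unit vectors
$$\boldsymbol p_i:=\left[\sqrt{1-8\beta}\,\boldsymbol f_v,\ \sqrt{\tfrac{8\beta}3},\ \sqrt{\tfrac{16\beta}3}\,\boldsymbol o_v\right]\quad;\quad\boldsymbol q_j:=\left[\sqrt{1-8\beta}\,\boldsymbol f_w,\ \sqrt{\tfrac{8\beta}3},\ -\sqrt{\tfrac{16\beta}3}\,\boldsymbol o_w\right].$$
Then
$$\boldsymbol p_i\cdot\boldsymbol q_j=(1-8\beta)\,\boldsymbol f_v\cdot\boldsymbol f_w+\tfrac{8\beta}3(1-2\,\boldsymbol o_v\cdot\boldsymbol o_w).$$
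On $S$ the second term vanishes, and (12) gives $y_{v,w}\,\boldsymbol p_i\cdot\boldsymbol q_j\ge\beta(1-10\beta)$. Off $S$ the second term is at least $2\beta$, and (13) gives $\boldsymbol p_i\cdot\boldsymbol q_j\ge\beta$. So we may extend the labelling by $+1$ outside $S$. ∎

We now prove the theorem. By transposition assume $m\ge n$, and let $\rho:=\sqrt K\ge100$.

First suppose $m\ge Kn$. Require $n_0\ge K$ and take $S:=[m]\times[K]$. Extend any labelling by making the remaining columns copies of the first. Take $\boldsymbol p_i:=(u_{i,1},\dots,u_{i,K})/\rho$, with $\boldsymbol q_j:=\boldsymbol e_j$ for $j\le K$ and $\boldsymbol q_j:=\boldsymbol e_1$ otherwise. These vectors have margin $1/\rho$, and
$$(\rho-1)^2(\sqrt m+\sqrt n)^2\le(\rho-1)^2(1+1/\rho)^2m\le Km=|S|.$$

Now suppose $n\le m<Kn$. Define
$$D:=(\rho-20)^2(\sqrt m+\sqrt n)^2\quad;\quad d:=\lfloor D/m\rfloor\quad;\quad d':=\lfloor D/n\rfloor.$$
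Both degrees lie between $6400$ and $K(\rho+1)^2$, and $1/(\rho-20)\le\beta\le1/40$. The function $x(1-10x)$ is increasing on $[0,1/20]$, so the margin in Lemma 11 is at least
$$\frac{\rho-30}{(\rho-20)^2}\ge\frac1\rho.$$

For fixed $K$ only finitely many pairs $(d,d')$ occur. Choose $n_0\ge K$ to be at least the number of edges of each corresponding graph $H$. If $H$ has $e_0$ edges then it has $e_0/d$ left vertices and $e_0/d'$ right vertices, so $\lfloor\min\{md,nd'\}/e_0\rfloor$ disjoint copies fit in the matrix. They give
$$|S|\ge\min\{md,nd'\}-e_0\ge D-m-n\ge(\rho-21)^2(\sqrt m+\sqrt n)^2.$$
∎

### A.4. Proof of Theorem 4

Let $k:=\sqrt n$. Let $\boldsymbol U$ have a $k\times k$ Hadamard matrix $\boldsymbol X$ in its top left corner and $+1$ elsewhere. For $i,j\le k$ take
$$\boldsymbol p_i:=[\boldsymbol x_i/\sqrt k,\,1,\,0]/\sqrt2\quad;\quad\boldsymbol q_j:=[\boldsymbol e_j,\,0,\,1]/\sqrt2.$$
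Give every other row and column the vector $[\boldsymbol 0,1,1]/\sqrt2$. The inner products are $x_{i,j}/(2\sqrt k)$ in the corner and at least $1/2$ elsewhere. So $\tau(\boldsymbol U)$ and $\tau(\boldsymbol U^\top)$ are each at most $4k^2+4n=8n$.

For the lower bounds, take any vectors with $u_{i,j}\,\boldsymbol p_i\cdot\boldsymbol q_j\ge1$ for all $i,j$. Let $p:=\max_i\|\boldsymbol p_i\|$ and $q:=\max_j\|\boldsymbol q_j\|$. Since $\boldsymbol X$ has operator norm $\sqrt k$,
$$k^2\le\sum_{i,j\le k}x_{i,j}\,\boldsymbol p_i\cdot\boldsymbol q_j\le k^{3/2}pq.$$
Hence $pq\ge\sqrt k$, which gives $1/\gamma(\boldsymbol U)^2\ge k$. Moreover $\|\boldsymbol p_i\|\|\boldsymbol q_i\|\ge1$ for each $i\in[n]$, so
$$\|\boldsymbol p_i\|^2q^2+\|\boldsymbol q_i\|^2p^2\ge2pq\ge2\sqrt k.$$
Summing over $i$ gives $h(\boldsymbol U)\ge2n^{5/4}$. ∎

### A.5. Proof of Theorem 5

(a) Write $r:=r_{k,k}$ and $c:=c_k$ for the values when CAP is called. If $r>1/c$, the Sherman–Morrison formula shows that the new matrix is the inverse of $\boldsymbol R^{-1}+(c-1/r)\boldsymbol e_k\boldsymbol e_k^\top$, so it is positive definite. Its $k$-th diagonal entry is $1/c$. No diagonal entry increases, because a positive semidefinite matrix is subtracted.

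Suppose $c_k$ has just been raised from $c-\Delta$ to $c$. If $r\le1/c$, the potential increases by $(c^2-(c-\Delta)^2)r\le2\Delta$. Otherwise, since $g_{k,k}=1$, it increases by at most
$$\left(c-\frac1r\right)+c-(c-\Delta)^2r\le2c-2(c-\Delta)=2\Delta,$$
by the arithmetic–geometric mean inequality.

(b) Let $\boldsymbol V$ be the $N\times2$ matrix with columns $\boldsymbol e_v$ and $\boldsymbol e_w$, and let
$$\boldsymbol J:=\frac y{s-yr_{v,w}}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The updated matrix is $\boldsymbol R':=\boldsymbol R+\boldsymbol R\boldsymbol V\boldsymbol J\boldsymbol V^\top\boldsymbol R$. We have
$$\boldsymbol J^{-1}+\boldsymbol V^\top\boldsymbol R\boldsymbol V=\begin{pmatrix}r_{v,v}&ys\\ys&r_{w,w}\end{pmatrix},$$
whose determinant is $-s/\eta\ne0$ by (4). By the Woodbury identity, $\boldsymbol R'$ is invertible and
$$(\boldsymbol R')^{-1}=\boldsymbol R^{-1}-\boldsymbol V\left(\boldsymbol J^{-1}+\boldsymbol V^\top\boldsymbol R\boldsymbol V\right)^{-1}\boldsymbol V^\top=\boldsymbol R^{-1}+\frac\eta s\,\boldsymbol V\begin{pmatrix}r_{w,w}&-ys\\-ys&r_{v,v}\end{pmatrix}\boldsymbol V^\top.$$
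This is (5).

The symmetric matrix $\boldsymbol R'$ is thus invertible for every $\eta>0$. It depends continuously on $\eta$, and it tends to $\boldsymbol R$ as $\eta\to0$ because $s>1/\eta$. No eigenvalue can cross zero, so $\boldsymbol R'$ is positive definite.

By (5) and $g_{v,v}=g_{w,w}=1$, the first part of the potential changes by exactly
$$\frac\eta s(r_{v,v}+r_{w,w})-2\eta y\,g_{v,w}.$$
By the definition of LINK, the second part changes by exactly $2y\psi(v,w)/(s-yr_{v,w})$. Since $\eta/s\le\eta^2$, we obtain (6). ∎

### A.6. Proof of Theorem 6

We use Theorem 4.2 of van den Brand et al. (2019). It applies to an $l\times l$ matrix over a field that remains invertible under single-entry changes. After $\mathcal O(l^3)$ preprocessing, each change and each query for one entry of the inverse takes $\mathcal O(l^{1.407})$ field operations.

Let $\boldsymbol C$ be the diagonal matrix with entries $c_k^2$. We apply this result to
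$$\boldsymbol Z:=\begin{pmatrix}\boldsymbol R^{-1}&-\boldsymbol C\\\boldsymbol 0&\boldsymbol R^{-1}\end{pmatrix},\quad\text{for which}\quad\boldsymbol Z^{-1}=\begin{pmatrix}\boldsymbol R&\boldsymbol R\boldsymbol C\boldsymbol R\\\boldsymbol 0&\boldsymbol R\end{pmatrix}.$$
The score $\psi(v,w)$ is an entry of $\boldsymbol R\boldsymbol C\boldsymbol R$. By Theorem 5, each operation changes a constant number of entries of $\boldsymbol Z$, by amounts computable from $\boldsymbol c$ and a constant number of entries of $\boldsymbol Z^{-1}$. Incrementing $c_k$ changes one entry.

It remains to check invertibility between single-entry changes, and for this only the two diagonal blocks matter. In each block make the diagonal changes first. They are increases, so the block stays positive definite. After the first of the two off-diagonal changes of a LINK, the symmetric part of the block is the average of the block before both changes and the block after both. These are positive definite, so the block is invertible. ∎
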